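\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\langle #1 \rangle}
\newcommand{\sign}{\operatorname{sign}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\numberwithin{equation}{section}

\title{A first moment argument for random hyperplane tessellations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Dirksen, Mendelson and Stollenwerk gave an upper bound on the number of gaussian hyperplanes, with shifts uniformly distributed in a sufficiently long interval, that are needed to encode the Euclidean distances in a bounded set $T\subset\R^n$ to within an additive error $\delta$. We give a short proof of their theorem. It uses only the volume of the $\ell_1$ ball, Hoeffding's inequality and gaussian concentration. The proof also removes a logarithmic factor: it suffices to cover $T$ at a scale proportional to $\delta$.
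\end{abstract}

\section{Introduction}

This note is about estimating the distance between two points by counting the random hyperplanes that pass between them. Given $a_1,\ldots,a_m\in\R^n$ and $\tau\in\R^m$, consider the hyperplanes $\{x:\inr{a_i,x}+\tau_i=0\}$. Write $A$ for the matrix whose rows are the $a_i$, and put
$$
f(x)=\sign(Ax+\tau)\in\{-1,1\}^m,
$$
with signs taken coordinatewise and $\sign(0)=1$. The number of hyperplanes separating $x$ from $y$ is the Hamming distance $d_H(f(x),f(y))$.

Unless stated otherwise, the $a_i$ are independent copies of the standard gaussian vector $G$ in $\R^n$, and $\tau$ is independent of $A$ and uniformly distributed in $[-\lambda,\lambda]^m$. The appropriate normalization of the count is then the pseudometric
$$
\tilde d(x,y)=\frac{\sqrt{2\pi}\lambda}{m}\,d_H(f(x),f(y)).
$$

\begin{Definition}
The map $f$ is a $\delta$-embedding of $T\subset\R^n$ if $\big|\tilde d(x,y)-\|x-y\|_2\big|\leq\delta$ for all $x,y\in T$.
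\end{Definition}

Such embeddings are used in data compression and in one-bit compressed sensing (see \cite{DM,PV}), where $m$ is the number of bits spent on each point. Bounds on $m$ involve two measures of the size of $T$. One is the gaussian mean width $\ell_*(T)=\E\sup_{t\in T}|\inr{G,t}|$. The other is the covering number ${\cal N}(T,\theta)$, the least cardinality of a Euclidean $\theta$-net $T_\theta\subset T$.

For subsets of the sphere and hyperplanes through the origin, Plan and Vershynin \cite{PV} showed that $m\gtrsim\ell_*^2(T)/\delta^6$ hyperplanes recover angles to within $\delta$. Oymak and Recht sharpened this as follows. Here and below, $B_2^n$ is the Euclidean unit ball.

\begin{Theorem}[\cite{OR}]\label{thm:OR}
For suitable absolute constants $c,c',C>0$, let $T\subset S^{n-1}$, $0<\delta<1$, $\theta=c\delta/\sqrt{\log(1/\delta)}$ and
$$
m\geq C\left(\frac{\log{\cal N}(T,\theta)}{\delta^2}+\frac{\ell_*^2((T-T)\cap\theta B_2^n)}{\delta^3}\right).
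$$
Then, with probability at least $1-2\exp(-c'\delta^2m)$, the quantities $m^{-1}d_H(\sign(Ax),\sign(Ay))$ and $\pi^{-1}\arccos\inr{x,y}$ differ by at most $\delta$ for all $x,y\in T$.
\end{Theorem}

Dirksen and Mendelson \cite{DM} used uniformly distributed shifts to obtain isomorphic estimates for arbitrary bounded sets. The counterpart of Theorem~\ref{thm:OR} for such sets is the embedding theorem of Dirksen, Mendelson and Stollenwerk \cite[Theorem~1.7]{DMS}. Our purpose is to give a short proof of it, in the following stronger form.

\begin{Theorem}\label{thm:main}
Set $c_0=10^{-3}$, $c_1=3$, $c_2=10^9$ and $c_3=10^{-2}$. Let $T\subset\R^n$ be bounded, with $R=\sup_{t\in T}\|t\|_2$. Suppose that
$$
0<\delta\leq R/2,\qquad 0<\theta\leq c_0\delta,\qquad \lambda\geq c_1R\sqrt{\log(R/\delta)},
$$
and
\begin{equation}\label{eq:m}
m\geq c_2\left(\lambda^2\frac{\log{\cal N}(T,\theta)}{\delta^2}+\lambda\frac{\ell_*^2((T-T)\cap\theta B_2^n)}{\delta^3}\right).
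\end{equation}
Then $f$ is a $\delta$-embedding of $T$ with probability at least $1-2\exp(-c_3\delta^2m/\lambda^2)$.
\end{Theorem}

The statement in \cite{DMS} has unspecified absolute constants and requires $\theta\leq c_0\delta/\sqrt{\log(e\lambda/\delta)}$; otherwise it is the same. Since $\lambda\geq\delta$, it is contained in Theorem~\ref{thm:main}. We have not tried to optimize the constants.

As in \cite{DMS,OR}, pairs of points in a net are handled by Hoeffding's inequality. The difficulty is to show that no point of $T$ is separated from its neighbour in the net by $k\sim\delta m/\lambda$ hyperplanes. Both earlier proofs split this into two claims: for a net point $x$, few coordinates of $Ax+\tau$ are small; and for \emph{every} $z\in(T-T)\cap\theta B_2^n$, the $k$ largest coordinates of $Az$ are not too large. The second claim is obtained in \cite{DMS} from generic chaining and the majorizing measures theorem. In \cite{OR} it comes from a Slepian-type comparison, an estimate on gaussian order statistics and concentration. It is also the source of the logarithm in $\theta$, because the $k$ largest of $m$ independent standard gaussians have typical size $\sqrt{\log(em/k)}$.

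We need neither claim. We start from an observation of Oymak and Recht \cite[Lemma~3.4]{OR}: if the hyperplanes indexed by $I$ separate $x$ from $x+z$, then the $\ell_1$ norm of $Az$ on $I$ is at least that of $Ax+\tau$. They proceed by optimizing each side over $I$ separately. We keep $I$ fixed instead.

\begin{tcolorbox}
If $k$ given hyperplanes are all crossed in given directions, then their shifts lie in an $\ell_1^k$ ball whose radius depends on a single gaussian vector, the signed sum of their normals. The expected volume of this ball is small enough to pay for a union bound over the hyperplanes and the directions.
\end{tcolorbox}

The complete proof of Theorem~\ref{thm:main} is in Section~\ref{sec:generic}. As a complement, Section~\ref{sec:lower} uses the same signed sum to show that the power $\delta^{-3}$ in \eqref{eq:m} is needed.

\begin{Theorem}\label{thm:lower}
Let $T\subset\R^n$ be centrally symmetric and contain $0$. Suppose that $\lambda\geq8\delta>0$ and
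$$
m\leq10^{-4}\lambda\frac{\ell_*^2(T\cap\delta B_2^n)}{\delta^3}.
$$
Then, with probability at least $1-4\exp(-\delta m/\lambda)$, some $t\in T$ has $\|t\|_2\leq\delta$ and $\tilde d(t,0)\geq5\delta$.
\end{Theorem}

This obstruction was discovered in \cite[Theorem~1.10]{DMS}, for convex bodies, by means of the Dvoretzky--Milman theorem. Dirksen and Strachan \cite{DS} later carried it over to the sphere. Theorem~\ref{thm:lower} is a variant that needs neither convexity nor the Dvoretzky--Milman theorem. Its probability estimate differs from the one stated in \cite{DMS}, which is in terms of the Dvoretzky--Milman dimension of $T$. We do not revisit the lower bound for general random embeddings in \cite[Theorem~1.9]{DMS}.

\section{A generic separation estimate}\label{sec:generic}

We begin with an arbitrary deterministic matrix $A$, so that only $\tau$ is random. For a nonempty bounded set $D\subset\R^n$ define the seminorm
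$$
\|v\|_D=\sup_{z\in D}|\inr{v,z}|,
$$
and note that $\E\|G\|_D=\ell_*(D)$. For $x\in\R^n$ and an integer $k\geq1$, consider the event\footnote{The proof covers this set by finitely many Borel events, so its probability may be read as an outer probability.}
$$
{\cal B}(x,D,k)=\big\{d_H(f(x),f(x+z))\geq k\ \text{ for some } z\in D\big\}.
$$

\begin{Theorem}\label{thm:generic}
For all $A$, $x$, $D$ and $k$ as above,
\begin{equation}\label{eq:generic}
\PP_\tau({\cal B}(x,D,k))\leq\frac{1}{\lambda^kk!}\sum_{\substack{I\subset\{1,\ldots,m\}\\|I|=k}}\ \sum_{\eps\in\{-1,1\}^I}\Big\|\sum_{i\in I}\eps_ia_i\Big\|_D^k.
\end{equation}
\end{Theorem}

\begin{proof}
Suppose that $z\in D$, that $|I|=k$, and that each hyperplane indexed by $I$ separates $x$ from $x+z$. For $i\in I$, adding $\inr{a_i,z}$ changes the sign of $\inr{a_i,x}+\tau_i$. Thus, with $\eps_i=\sign\inr{a_i,z}$,
$$
|\inr{a_i,x}+\tau_i|\leq|\inr{a_i,z}|=\inr{\eps_ia_i,z}.
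$$
Summing over $I$ gives
\begin{equation}\label{eq:ball}
\sum_{i\in I}|\inr{a_i,x}+\tau_i|\leq\Big\|\sum_{i\in I}\eps_ia_i\Big\|_D,
\end{equation}
a condition in which $z$ no longer appears.

For a fixed pair $(I,\eps)$, \eqref{eq:ball} says that $(\tau_i)_{i\in I}$ lies in a fixed $\ell_1^k$ ball of radius $r=\|\sum_{i\in I}\eps_ia_i\|_D$. This ball has volume $(2r)^k/k!$, and the density of $(\tau_i)_{i\in I}$ is at most $(2\lambda)^{-k}$. Hence \eqref{eq:ball} has probability at most $r^k/(\lambda^kk!)$. It remains to sum over $(I,\eps)$.
\end{proof}

We also need the probability that one hyperplane separates two given points. The next estimate is Lemma~2.2 of \cite{DMS}; here is a direct proof. We write $u_+=\max\{u,0\}$.

\begin{Lemma}\label{lem:one}
For all $a,b\in\R$,
$$
\big|2\lambda\,\PP(\sign(a+\tau_1)\neq\sign(b+\tau_1))-|a-b|\big|\leq(|a|-\lambda)_++(|b|-\lambda)_+.
$$
\end{Lemma}

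\begin{proof}
Say $a\leq b$. The signs differ exactly when $-\tau_1\in(a,b]$. So the left-hand side is the length of $(a,b]\setminus[-\lambda,\lambda]$, which is at most $(-a-\lambda)_++(b-\lambda)_+$.
\end{proof}

\subsection{The gaussian case}

From now on $A$ is gaussian. We use two classical inequalities (see \cite[Theorems~2.8 and~5.6]{BLM}). Hoeffding's inequality states that if $Z$ is the average of $m$ independent random variables with values in $[0,M]$, then for $u>0$,
\begin{equation}\label{eq:hoeffding}
\PP(|Z-\E Z|>u)\leq2\exp(-2mu^2/M^2).
\end{equation}
The gaussian concentration inequality states that if $F:\R^n\to\R$ is $L$-Lipschitz, then for $u>0$,
\begin{equation}\label{eq:conc}
\PP(F(G)>\E F(G)+Lu)\leq\exp(-u^2/2).
\end{equation}

\begin{Corollary}\label{cor:local}
Let $\theta>0$ and $\emptyset\neq D\subset\theta B_2^n$. For every $x\in\R^n$ and every integer $k\geq1$,
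$$
\PP({\cal B}(x,D,k))\leq\left(\frac{21m}{\lambda k}\Big(\frac{\ell_*(D)}{\sqrt k}+\theta\Big)\right)^k.
$$
\end{Corollary}

\begin{proof}
There are $2^k\binom mk\leq(2m)^k/k!$ signed sums in \eqref{eq:generic}, and each is distributed as $\sqrt k\,G$. Taking the expectation in $A$ and using $k!\geq(k/e)^k$,
$$
\PP({\cal B}(x,D,k))\leq\left(\frac{2e^2m}{\lambda k^{3/2}}\right)^k\E\|G\|_D^k.
$$
The function $\|\cdot\|_D$ is $\theta$-Lipschitz. By \eqref{eq:conc}, the variable $Y=(\|G\|_D-\ell_*(D))_+/\theta$ satisfies
$$
(\E Y^k)^2\leq\E Y^{2k}\leq\int_0^\infty2ku^{2k-1}e^{-u^2/2}\,du=2^kk!\leq(2k)^k.
$$
Therefore $(\E\|G\|_D^k)^{1/k}\leq\ell_*(D)+\theta\sqrt{2k}$, and the claim follows because $2\sqrt2e^2<21$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $T_\theta\subset T$ be a $\theta$-net of cardinality $N={\cal N}(T,\theta)$, and put $D=(T-T)\cap\theta B_2^n$. For each $x\in T$ choose $\pi x\in T_\theta$ with $x-\pi x\in D$. Write $s=\delta^2m/\lambda^2$, so that $\log N\leq s/c_2$ by \eqref{eq:m}.

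\medskip
\noindent\emph{Distances in the net.} Fix $x,y\in T_\theta$, and let $g$ be a standard gaussian variable. Apply Lemma~\ref{lem:one} to $\inr{a_1,x}$ and $\inr{a_1,y}$, multiply by $\sqrt{\pi/2}$ and average over $a_1$. Since $\sqrt{\pi/2}\,\E|\inr{a_1,x-y}|=\|x-y\|_2$, we get
$$
\big|\E\tilde d(x,y)-\|x-y\|_2\big|\leq\sqrt{2\pi}\,\E(R|g|-\lambda)_+\leq2R\int_{\lambda/R}^\infty ue^{-u^2/2}\,du=2Re^{-\lambda^2/(2R^2)}.
$$
By the assumptions on $\lambda$ and $\delta$, this is at most $2R(\delta/R)^4\leq\delta/4$. Now use \eqref{eq:hoeffding} with $M=\sqrt{2\pi}\lambda$ and $u=\delta/4$ for each of the $\binom N2$ pairs. Outside an event of probability at most $N^2e^{-s/(16\pi)}$,
\begin{equation}\label{eq:net}
\big|\tilde d(x,y)-\|x-y\|_2\big|\leq\delta/2\qquad\text{for all }x,y\in T_\theta.
\end{equation}

\medskip
\noindent\emph{Distances to the net.} Let $k=\lceil\delta m/(13\lambda)\rceil$. Then $m/(\lambda k)\leq13/\delta$, and \eqref{eq:m} gives $\ell_*(D)/\sqrt k\leq\delta\sqrt{13/c_2}$. By Corollary~\ref{cor:local}, for each $x\in T_\theta$,
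$$
\PP({\cal B}(x,D,k))\leq\Big(273\big(\sqrt{13/c_2}+c_0\big)\Big)^k\leq e^{-k}\leq e^{-s/13},
$$
where the last step uses $\delta\leq\lambda$. So, outside an event of probability at most $Ne^{-s/13}$,
\begin{equation}\label{eq:osc}
\tilde d(x,\pi x)\leq\frac{\sqrt{2\pi}\lambda}{m}(k-1)\leq\frac{\sqrt{2\pi}}{13}\delta\leq\frac\delta5\qquad\text{for all }x\in T.
\end{equation}

\medskip
The two exceptional events have total probability at most $2N^2e^{-s/(16\pi)}\leq2e^{-s/100}$. When \eqref{eq:net} and \eqref{eq:osc} hold, the triangle inequality shows that for all $x,y\in T$,
\begin{align*}
\big|\tilde d(x,y)-\|x-y\|_2\big|
&\leq\big|\tilde d(\pi x,\pi y)-\|\pi x-\pi y\|_2\big|+\tilde d(x,\pi x)+\tilde d(y,\pi y)+2\theta\\
&\leq\frac\delta2+\frac{2\delta}5+2c_0\delta\leq\delta.\qedhere
\end{align*}
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We take the hyperplanes with small shifts, orient their normals away from the origin, and move as far as possible in the direction of the sum of these normals.

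By monotone convergence there is a finite symmetric set $D\subset T\cap\delta B_2^n$ with $\ell_*(D)\geq\frac12\ell_*(T\cap\delta B_2^n)$. Let $I=\{i:|\tau_i|\leq8\delta\}$. Its cardinality $k$ is binomial with mean $\mu=8\delta m/\lambda$. By Chernoff's bounds, $\mu/2\leq k\leq2\mu$ with probability at least $1-2e^{-\mu/8}$. Condition on such a $\tau$. The assumption on $m$ then gives $k\leq64\cdot10^{-4}\ell_*^2(D)/\delta^2$, and hence $\ell_*(D)/\sqrt k\geq12\delta$.

The vectors $b_i=-\sign(\tau_i)a_i$, $i\in I$, are independent standard gaussians. Let $b$ be their average, and let $t$ be the first point of $D$, in some fixed order, with $\inr{b,t}=\|b\|_D$. As $\sqrt k\,b$ is standard gaussian, \eqref{eq:conc} applied to $-\|\cdot\|_D$ shows that with probability at least $1-e^{-k/2}$,
\begin{equation}\label{eq:mean}
\inr{b,t}\geq\frac{\ell_*(D)}{\sqrt k}-\delta\geq11\delta.
\end{equation}

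The family $(b_i-b)_{i\in I}$ and the vector $b$ are jointly gaussian and uncorrelated, so they are independent. Since $t$ is a function of $b$, conditionally on $b$ the sum $\sum_{i\in I}\inr{b_i-b,t}^2$ is distributed as $\|t\|_2^2\chi^2_{k-1}$. Now $\E\exp(\chi_{k-1}^2/4)\leq2^{k/2}$, so by Markov's inequality, with probability at least $1-e^{-k/2}$,
\begin{equation}\label{eq:var}
\sum_{i\in I}\inr{b_i-b,t}^2\leq4k\delta^2.
\end{equation}

Suppose that \eqref{eq:mean} and \eqref{eq:var} hold. At most $4k/9$ indices $i\in I$ have $|\inr{b_i-b,t}|\geq3\delta$. Each of the others satisfies $\inr{b_i,t}>8\delta\geq|\tau_i|$, so that $\inr{a_i,t}+\tau_i$ and $\tau_i$ have opposite signs. Therefore $d_H(f(t),f(0))\geq k/2\geq2\delta m/\lambda$, and $\tilde d(t,0)\geq2\sqrt{2\pi}\,\delta\geq5\delta$. The total probability of failure is at most $2e^{-\mu/8}+2e^{-\mu/4}\leq4\exp(-\delta m/\lambda)$. \qed

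\subsection{An example}

The two theorems meet on a thin neighbourhood of a segment, which is a variant of the examples in \cite[Theorem~4.6]{DMS} and \cite{DS}. Let $0<\delta\leq1/4$, $\theta=c_0\delta$ and $n\geq\theta^{-2}$, and set
$$
T=[-e_1,e_1]+\frac\theta2B_2^n,\qquad R=1+\frac\theta2,\qquad\lambda=c_1R\sqrt{\log(R/\delta)}.
$$
Points of the segment spaced at most $\theta/2$ apart form a $\theta$-net of $T$, so ${\cal N}(T,\theta)\lesssim1/\delta$. Also, $w=\frac\theta2\E\|G\|_2$ is at least $1/4$, and thus
$$
w\leq\ell_*(T\cap\delta B_2^n)\leq\ell_*(T)\leq1+w\leq5w.
$$
In particular, both terms in \eqref{eq:m} are at most an absolute constant times $\lambda\ell_*^2(T)/\delta^3$. It follows that for some absolute constants $c,C>0$, the map $f$ is a $\delta$-embedding of $T$ with probability at least $0.9$ if $m\geq C\lambda\ell_*^2(T)/\delta^3$, and fails to be one with probability at least $0.9$ if
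$$
4\lambda/\delta\leq m\leq c\lambda\ell_*^2(T)/\delta^3.
$$
Letting $\delta\to0$ recovers the conclusion of \cite{DMS} that $m\sim\ell_*^2(T)/\delta^2$ shifted gaussian hyperplanes do not always suffice.

\end{document}
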